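\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
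\newcommand{\Fnorm}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[Scaling laws for MUON]{High-dimensional scaling laws for MUON:\\ Optimal feature learning in quadratic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that orthogonalizing the gradient changes the exponent of the scaling law in a feature learning problem. A wide two-layer quadratic network is trained in one pass, from random initialization, on $n$ isotropic Gaussian samples in $\RR^d$. The $i$th feature of the teacher has strength $i^{-a}$, where $a>1$. When $n/d$ is a small power of $d$, MUON without momentum and with an explicit schedule reaches risk at most $(n/d)^{-(2a-1)\min\{1,2/a\}+o(1)}$. For $a\le2$, no estimator has a better exponent. In contrast, the exponent of SGD is at most $(2a-1)/a$. This holds at every width, for all adaptively chosen batch sizes and learning rates up to twice the full-batch stability threshold, as long as the weights stay bounded. The key observation is that a noisy gradient, once orthogonalized, carries a preconditioner which replaces the spectrum of the teacher by its square root. We control the resulting non-commutative dynamics with a Lyapunov function built from resolvents.
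\end{abstract}
\maketitle

\section{Introduction}

MUON \cite{jordan} replaces the gradient of each weight matrix by an approximation of its polar factor, and it is now used to train large language models \cite{liu}. The losses of such models decay as power laws in the amount of data \cite{kaplan}. It therefore matters whether a new optimizer improves the prefactor of this law or its exponent. In the first case it saves a fixed fraction of the data. In the second, the savings grow without bound.

Jagannath and Sarangian \cite{JS} recently obtained the high-dimensional ODE limits of MUON and other adaptive algorithms, extending the effective dynamics of \cite{BGJ}. They showed that MUON multiplies each gradient by the inverse square root of a running covariance of the backpropagated errors. They also identified the step size at which the high-dimensional noise overcomes the drift, and used it to compare algorithms. Their limit theorem concerns a fixed number of features and $O(d)$ samples. A scaling law involves a growing number of features, each of which has to be found from an uninformative start, so it lies beyond the reach of that theorem.

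Most of what is known about the effect of the optimizer on scaling exponents concerns models that are linear in their parameters. Examples are dimension-adapted momentum \cite{ferbach} and signSGD \cite{KSY} for random features, and MUON for associative memories \cite{KNWBL} and matrix least squares \cite{phases}. In the other direction, \cite{LBLG} report a model in which tuned SGD and ADAM have the same data exponent. For feature learning, scaling laws of SGD were derived in \cite{RNWL} and, for the quadratic networks studied here, by Ben Arous, Erdogdu, Vural and Wu \cite{BEVW}, who found the exponent $(2a-1)/a$ in training time. Empirical risk minimization for quadratic networks is analyzed in \cite{defilippis}. Given exact gradients, MUON is known to accelerate ill-conditioned matrix factorization \cite{MHCC,RSK}. Those results count iterations and leave open how many samples an iteration needs.

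In this paper, we show that MUON improves the data exponent of a network that must learn its features. We ask how many samples are needed to bring the risk down to the level obtained by learning the top $k$ features. Up to logarithms, every estimator needs $dk$ samples, SGD needs $dk^a$, and MUON succeeds with $d\max\{k,k^{a/2}\}$. The inputs are isotropic, so the gain does not come from whitening the data. The ill-conditioning is created by the weights as they learn. To our knowledge, this is the first proof that MUON has a better scaling exponent than tuned SGD in a non-convex feature learning problem, and the first that it attains the optimal exponent in one.

The proof starts from the preconditioner of \cite{JS}, which we recompute at large width with polynomially small errors. Suppose for a moment that it commuted with the Gram matrix of the weights. Then a matrix Bregman divergence between student and teacher would decrease at every step. A logarithmic term in this divergence would account for the escape of all the features from initialization at once. The true preconditioner does not commute with the Gram matrix. We show that the defect is appreciable only when the residual has an exceptionally large eigenvalue on neurons that are already large. In exactly that situation, a second potential decreases quickly enough to pay for it.

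Two ingredients are borrowed from elsewhere. Matrix Bregman divergences as potentials come from online learning \cite{TRW,KSD}. Tying the damping of a preconditioner to the current loss comes from preconditioned methods for overparameterized matrix sensing \cite{ZFZ}; see also \cite{XSCM}.

Section~\ref{sec:setup} defines the model and states the three theorems, and Section~\ref{sec:app} converts them into scaling laws. Section~\ref{sec:proof} proves the theorem on MUON, given estimates that are established in Sections~\ref{sec:direction}--\ref{sec:large}. The two lower bounds are proved in Sections~\ref{sec:sgd} and~\ref{sec:info}. Section~\ref{sec:misc} collects facts about Gaussian polynomials.

\section{Setup and Main Results}\label{sec:setup}

Fix $a>1$ and write $\ell=\log d$. The constants $c,C>0$ depend only on $a$, and on the constant $L$ of Theorem~\ref{thm:sgd} where it appears. We take $d$ large throughout. The operator, Frobenius and nuclear norms are $\norm\cdot$, $\Fnorm\cdot$ and $\norm\cdot_*$. A scalar added to a matrix stands for a multiple of the identity.

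Let $S=\sum_{i\le d}\lambda_iv_iv_i^\top$, with $(v_i)$ orthonormal and $\lambda_1\ge\dots\ge\lambda_d\ge0$. We observe i.i.d.\ samples
\[
x\sim N(0,I_d),\qquad y=\sum\nolimits_i\lambda_i\bigl(\ip{v_i,x}^2-1\bigr)+\sigma\xi,\qquad \xi\sim N(0,1),\quad\sigma=1/d,
\]
with $\xi$ independent of $x$. The noise is far below the risk levels that we study, but it keeps a label from carrying infinitely many bits. The student has weights $W=(w_1,\dots,w_q)\in\RR^{d\times q}$ and computes $f_W(x)=\sum_j(\ip{w_j,x}^2-\norm{w_j}^2)$. Put
\[
M=WW^\top,\qquad \Delta=M-S,\qquad r=f_W(x)-y=\ip{\Delta,xx^\top-I}-\sigma\xi .
\]
The population risk $\cR$ and the root mean square residual $\rho$ are given by
\[
\cR(W)=\tfrac12\EE\bigl(f_W(x)-\EE[y\mid x]\bigr)^2=\Fnorm\Delta^2,\qquad \rho^2=\EE r^2=2\cR(W)+\sigma^2 .
\]

\subsection{The algorithms}

Every step uses a fresh batch of $B$ samples, with residuals $r_1,\dots,r_B$. Define
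\[
\hat\rho^2=\frac1B\sum_{b\le B}r_b^2,\qquad A=\frac1B\sum_{b\le B}r_b(x_bx_b^\top-I).
\]
The gradient of the batch loss $\hat\rho^2/4$ is $G=AW$. A prime denotes the value of a quantity after one step.

\begin{example}[SGD]
For a learning rate $\gamma\ge0$, set $W'=W-\gamma G$.
\end{example}

\begin{example}[MUON]
For a learning rate $\eta>0$ and a regularizer $\epsilon_M>0$, set
\begin{equation}\label{eq:muon}
W'=W-\eta\,G(G^\top G+\epsilon_M)^{-1/2}.
\end{equation}
Up to a rescaling of the two hyperparameters, this is Exact MUON of \cite[Example~2.4]{JS}, applied to mini-batches with momentum parameter zero.
\end{example}

\begin{definition}[Staged schedule]\label{def:schedule}
Take $B=d$. Training proceeds through stages $k=1,2,4,8,\dots$, with parameters
\[
\epsilon=k^{-a},\qquad \bar\rho=k^{1/2-a},\qquad \Xi=\max\{1,k^{1-a/2}\},\qquad \nu=\frac{\bar\rho^2}{\Xi\,\ell^8}.
\]
At each step, draw a batch. If $\hat\rho>\bar\rho$, apply \eqref{eq:muon} with $\eta=\nu/\hat\rho$ and $\epsilon_M=\epsilon\hat\rho^2$. Otherwise leave $W$ unchanged, call it $W^{(k)}$, and move to stage $2k$.
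\end{definition}

The schedule uses only $a$, $d$ and the observed batch losses. It does not depend on the training horizon.

\subsection{Main results}

We initialize independently of the data, with
\begin{equation}\label{eq:init}
d^{-8}\preceq M_0\preceq d^{-2}.
\end{equation}
For any width $q\ge d$, this holds with probability $1-o(1)$ when the entries of $W_0$ are i.i.d.\ $N(0,d^{-3}/q)$.

\begin{theorem}[MUON]\label{thm:muon}
Suppose that $\lambda_i\le i^{-a}$ for all $i$ and that \eqref{eq:init} holds. Run MUON with the staged schedule. With probability at least $1-d^{-9}$, every stage $k\le d^{1/(200a)}$ ends within the first
\[
C\,d\,\max\{k,k^{a/2}\}\,\ell^{12}
\]
samples, and $\cR(W^{(k)})\le k^{1-2a}$.
\end{theorem}

We next bound the performance of SGD. When $\lambda_1=1$, full-batch gradient descent is linearly unstable at the optimum as soon as $\gamma>1/2$. We allow learning rates up to twice this threshold.

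\begin{theorem}[SGD]\label{thm:sgd}
Let $\lambda_i=i^{-a}$, fix $L\ge1$, and let $k$ be an integer with $\ell^2\le k^a\le d^{1/200}$. Run SGD at any width, from any initialization independent of the data with $\tr M_0\ge d^{-10}$ and $\max_iv_i^\top M_0v_i\le d^{-1/2}$. Let the batch sizes $B_t\ge1$ and learning rates $\gamma_t$ be arbitrary functions of the past, subject to
\[
0\le\gamma_t\le\min\{1,\norm{M_t}^{-1}\}.
\]
With probability $1-o(1)$, every iterate reached within $dk^a/\ell^2$ samples, and before $\Fnorm W^2$ first exceeds $L$, has risk at least $ck^{1-2a}$.
\end{theorem}

The hypothesis on $M_0$ covers \eqref{eq:init}. The last theorem shows that Theorem~\ref{thm:muon} is optimal up to logarithms when $a\le2$.

\begin{theorem}[Arbitrary estimators]\label{thm:info}
Let $\lambda_i=i^{-a}$, let $(v_i)$ be the columns of a Haar random rotation, and let $k\le d/100$. Every symmetric matrix $\hat S$ computed from at most $dk/\ell^2$ samples satisfies $\Fnorm{\hat S-S}^2\ge ck^{1-2a}$ with probability $1-o(1)$.
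\end{theorem}

\begin{remark}[Scope]
Theorem~\ref{thm:muon} uses width at least $d$, no momentum, and a regularizer that follows a schedule. We do not treat narrow networks, a fixed regularizer, or Newton--Schulz approximations. Theorem~\ref{thm:sgd} does not cover momentum, or isolated steps far above the stability threshold. For $a>2$ we do not prove that $k^{a/2}$ is the best that MUON can do. The range of $k$ and the powers of $\ell$ have not been optimized.
\end{remark}

\section{Application: Comparing Scaling Laws}\label{sec:app}

Solving for $k$ in each of the three theorems gives the following.

\begin{corollary}\label{cor:laws}
Let $\lambda_i=i^{-a}$ and $n=d^{1+b}$, where $0<b<1/(200a)$ is fixed. In the settings of Theorems~\ref{thm:muon}--\ref{thm:info}, with probability $1-o(1)$, the smallest risk attained within $n$ samples satisfies
\begin{gather*}
\cR_{\mathrm{MUON}}\le(n/d)^{-(2a-1)\min\{1,2/a\}+o(1)},\\
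\cR_{\mathrm{SGD}}\ge(n/d)^{-(2a-1)/a-o(1)},\qquad
\cR_{\mathrm{any}}\ge(n/d)^{-(2a-1)-o(1)}.
\end{gather*}
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Algorithm & Samples for risk $k^{1-2a}$ & Exponent, $1<a\le2$ & Exponent, $a>2$\\
\midrule
SGD & $\gtrsim dk^a$ & $\le2-1/a$ & $\le2-1/a$\\
MUON & $\lesssim d\max\{k,k^{a/2}\}$ & $=2a-1$ & $\ge4-2/a$\\
Any estimator & $\gtrsim dk$ & $\le2a-1$ & $\le2a-1$\\
\bottomrule
\end{tabular}
\medskip
\caption{Sample complexities up to logarithms, and exponents of the risk in $n/d$.}
\label{tab:laws}
\end{table}

Thus orthogonalization multiplies the exponent by at least $\min\{a,2\}$; see Table~\ref{tab:laws}. At $a=2$, for example, the exponent of SGD is at most $3/2$ and that of MUON is $3$.

These exponents have a heuristic explanation in terms of the edge of stability of \cite[Section~3.2]{JS}, which the proofs do not use. Under SGD, the $i$th feature evolves at a rate proportional to $\lambda_i$. In high dimensions, the stable step size is limited by the sum of these rates. The $k$th feature therefore costs $d\sum_{i\le k}\lambda_i/\lambda_k\asymp dk^a$ samples. In \cite[Section~9]{JS}, MUON is preconditioned by the covariance of the backpropagated error. Here that error is $rW^\top x$, whose second moment is comparable to $\rho^2W^\top W$. The rates become $\sqrt{\lambda_i}$, and the cost becomes $d\sum_{i\le k}\sqrt{\lambda_i/\lambda_k}$. This is of order $dk$ for $a<2$, and of order $dk^{a/2}$ for $a>2$.

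\section{Proof of the Scaling Law for MUON}\label{sec:proof}

Fix a stage $k\le d^{1/(200a)}$. We will often use the relations
\begin{equation}\label{eq:params}
\epsilon\ge d^{-1/200},\qquad \bar\rho=\sqrt k\,\epsilon,\qquad \Xi\ge k\sqrt\epsilon,\qquad
\eta\le\ell^{-8}\min\{\bar\rho,\sqrt{\epsilon/k}\},
\end{equation}
the last of which holds whenever an update is made. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$. For $z>0$, define
\[
R_z=(M+z)^{-1},\qquad \chi_z=MR_z,\qquad \Pi_z=zR_z=I-\chi_z .
\]
The matrices $\chi_z$ and $\Pi_z$ are soft projections onto the eigenvalues of $M$ above and below $z$.

\subsection{Step 1: The Lyapunov function}

Let $z_0=d^{-9}$ and $\cZ=\{2^jz_0:j\ge0\}\cap(0,d]$, so that $|\cZ|\le C\ell$. The main potential is a sum of log-determinant divergences:
\[
D=\sum_{z\in\cZ}z\sqrt{z+\epsilon}\,D_z,\qquad D_z=\log\det(M+z)-\log\det(S+z)-\tr(R_z\Delta).
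\]
Concavity of $\log\det$ gives $D_z\ge0$. The next two potentials count the eigenvalues of $M$ that have left the scale of initialization upward and downward:
\[
\cN=\log\det(I+dM),\qquad \cB=\log\det(I+z_0M^{-1}).
\]
The last potential measures the large eigenvalues of the residual. Put $h=\bar\rho/\ell^2$ and $\varsigma=h/(40\ell)$, and define
\[
p(x)=\varsigma\log\bigl(1+e^{(x-h)/\varsigma}\bigr),\qquad
\phi(x)=\int_{-\infty}^xp+\int_{-\infty}^{-x}p,\qquad \Phi=\tr\phi(\Delta).
\]
We have $(x-h)_+\le p(x)\le(x-h)_++\varsigma$ and $0\le p'\le1$. Also $p(x)\le\varsigma e^{(x-h)/\varsigma}$, which is at most $d^{-20}$ for $x\le h/2$. It follows that
\begin{equation}\label{eq:phi}
\tfrac12(|x|-h)_+^2\le\phi(x)\le x^2+d^{-20},\qquad|\phi'(x)|\le2|x|.
\end{equation}
The Lyapunov function is
\[
\cV=\cF+\frac{\ell^3}{\sqrt\epsilon}\,\Phi,\qquad\text{where}\qquad \cF=D+\epsilon^{3/2}\Bigl(\frac{\cN}{\ell}+\sqrt k\,\cB\Bigr).
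\]
We call $W$ \emph{admissible} for stage $k$ if $M\succ0$, $\cV\le k\epsilon^{3/2}\ell^4$ and $\Phi\le4^{a+1}\bar\rho^2$. Write $\Delta_\pm$ for the positive and negative parts of $\Delta$.

\begin{lemma}\label{lem:admissible}
Every $W$ satisfies
\begin{equation}\label{eq:Dupper}
D\le C\rho^2/\sqrt\epsilon+C\ell\sqrt\epsilon\,\norm\Delta_* .
\end{equation}
If $W$ is admissible, then $\cN\le k\ell^5$, $\cB\le\sqrt k\ell^4$, $\norm\Delta\le C\bar\rho$, $\norm M\le C$, $\tr M\le d^{1/200}$, and
\begin{equation}\label{eq:nuclear}
\tr\Delta_-\le C\sqrt k\,(\rho+\bar\rho),\qquad \norm\Delta_*\le C\sqrt k\,\ell^{5/2}(\rho+\bar\rho).
\end{equation}
\end{lemma}

\begin{proof}
By concavity, $D_z\le\tr[\Delta((S+z)^{-1}-R_z)]$. The difference of resolvents has operator norm at most $1/z$ and Frobenius norm at most $\rho/z^2$. Hence $zD_z\le\min\{\norm\Delta_*,\rho^2/z\}$. Use the first bound for $z\le\epsilon$ and the second for $z>\epsilon$ to get \eqref{eq:Dupper}.

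For admissible $W$, the bounds on $\cN$ and $\cB$ hold because every term of $\cV$ is nonnegative. The bounds on $\norm\Delta$ and $\norm M$ follow from \eqref{eq:phi}. Then $\tr M\le C\cN\le d^{1/200}$, since $a>1$.

As $-\Delta\preceq S$, the $i$th eigenvalue of $\Delta_-$ is at most $i^{-a}$. Applying Cauchy--Schwarz to the top $k$ eigenvalues gives $\tr\Delta_-\le\sqrt k\rho+Ck^{1-a}$. As $\Delta\preceq M$, the $i$th eigenvalue of $\Delta_+$ is at most $\mu_i$. At most $2\cN$ of the $\mu_i$ exceed $1/d$, and the others sum to at most $2\cN/d$. Therefore $\tr\Delta_+\le\sqrt{2\cN}\rho+2\cN/d$, and \eqref{eq:nuclear} follows.
\end{proof}

\subsection{Step 2: Decrease over one step}

The failure of the preconditioner to commute with $M$ is measured by
\[
\omega=12\rho^{-2}\norm{\Delta\chi_\epsilon\Delta}\in[0,6].
\]

\begin{proposition}\label{prop:step}
Let $W$ be admissible. With probability at least $1-d^{-10}$ over the next batch, we have $|\hat\rho/\rho-1|\le d^{-2/5}$ and, if an update is made, $M'\succ0$ and
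\begin{align}
\cF'-\cF&\le-c\nu+C\nu\ell^2\omega,\label{eq:stepF}\\
\Phi'-\Phi&\le-c\nu\sqrt\epsilon\,(\omega-C\ell^{-4})_++C\nu d^{-1/6}.\label{eq:stepPhi}
\end{align}
\end{proposition}

The event is constructed in Section~\ref{sec:direction}. The two inequalities are proved in Sections~\ref{sec:resolvent} and~\ref{sec:large}. Multiply \eqref{eq:stepPhi} by $\ell^3/\sqrt\epsilon$ and add it to \eqref{eq:stepF}. The negative term of \eqref{eq:stepPhi} absorbs $C\nu\ell^2\omega$ up to $C\nu\ell^{-2}$, and $\ell^3\epsilon^{-1/2}d^{-1/6}=o(1)$. Thus
\begin{equation}\label{eq:stepV}
\cV'\le\cV-c\nu .
\end{equation}

\subsection{Step 3: Chaining the stages}

We show by induction that each stage starts with
\begin{equation}\label{eq:start}
\cV\le k\epsilon^{3/2}\ell^4,\qquad \Phi\le4^a\bar\rho^2,
\end{equation}
provided that the conclusion of Proposition~\ref{prop:step} holds at every step. For $k=1$, \eqref{eq:init} gives $\cN\le1$, $\cB\le1$, $\Fnorm\Delta^2\le2$ and $\norm\Delta_*\le C$. So \eqref{eq:start} follows from \eqref{eq:phi} and \eqref{eq:Dupper}.

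Suppose that stage $k$ starts with \eqref{eq:start}. Since $\cV\ge0$, \eqref{eq:stepV} shows that the number of consecutive updates made from admissible points is at most
\[
Ck\epsilon^{3/2}\ell^4/\nu=C\ell^{12}\,\Xi/\sqrt\epsilon=C\ell^{12}\max\{k,k^{a/2}\}.
\]
By \eqref{eq:stepPhi}, these updates increase $\Phi$ by at most $Cd^{-1/6}k\epsilon^{3/2}\ell^4=o(\bar\rho^2)$. Hence the iterates remain admissible, and the stage ends after at most this many updates. At that time $\hat\rho\le\bar\rho$, so $\cR(W^{(k)})\le\rho^2/2\le\bar\rho^2=k^{1-2a}$.

Let a tilde denote the parameters and potentials of stage $2k$, evaluated at $W^{(k)}$. By \eqref{eq:phi}, $\tilde\Phi\le\bar\rho^2+d^{-19}\le4^a(2k)^{1-2a}$. By \eqref{eq:Dupper} and \eqref{eq:nuclear}, $\tilde D\le Ck\epsilon^{3/2}\ell^{7/2}$. The potentials $\cN$ and $\cB$ do not depend on the stage. Therefore
\[
\tilde\cV/\tilde\epsilon^{3/2}\le Ck\ell^{7/2}+\sqrt2\Bigl(\frac\cN\ell+\sqrt k\,\cB\Bigr)\le Ck\ell^{7/2}+\sqrt2\,k\ell^4\le2k\ell^4,
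\]
which is \eqref{eq:start} for stage $2k$.

The bounds on the lengths of the stages grow geometrically, so their sum is dominated by its last term. In particular, fewer than $d$ batches are used in total. A union bound over these batches proves Theorem~\ref{thm:muon}.\qed

\section{The effective search direction}\label{sec:direction}

Put $\hat A=A/\hat\rho$ and $\psi(x)=(x+\epsilon)^{-1/2}$. Under the staged schedule, \eqref{eq:muon} is a left multiplication:
\[
W'=(I-\eta U)W,\qquad U=\hat A\,\psi(M\hat A^2)=\psi(\hat AM\hat A)\,\hat A .
\]
Here we used $X\psi(YX)=\psi(XY)X$. For a product $X$ of two positive semidefinite matrices, $\psi(X)$ is given by
\begin{equation}\label{eq:integral}
\psi(X)=\frac1\pi\int_0^\infty(X+\epsilon+s)^{-1}\,\frac{\dd s}{\sqrt s}.
\end{equation}
For every batch we have
\begin{equation}\label{eq:Ubounds}
\norm{UW}\le1,\qquad\norm U\le\norm{\hat A}/\sqrt\epsilon .
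\end{equation}
The matrix $U$ is dominated by noise, but its pairing with any fixed matrix concentrates. Define
\[
H=I+12\rho^{-2}\Delta^2,\qquad \bar U=\frac2\rho\,\Delta\,\psi(MH),
\]
and note that $I\preceq H\preceq7I$.

\begin{lemma}\label{lem:conc}
Let $W$ be deterministic with $\tr M\le d^{1/200}$, and fix at most $d^3$ matrices $Z\in\RR^{d\times d}$. With probability at least $1-d^{-10}$, we have $|\hat\rho/\rho-1|\le d^{-2/5}$, $\norm{\hat A}\le C\ell$, and, for each of these $Z$,
\[
|\ip{Z,U-\bar U}|\le d^{-1/6}\Fnorm Z .
\]
\end{lemma}

\begin{proof}
Let $\delta=d^{-2/5}$ and $\bar A=2\Delta/\rho$, and normalize $\Fnorm Z=1$. By Lemma~\ref{lem:moments} with $B=d$, we have $\norm{\EE A^2-\rho^2H}\le C\rho^2d^{-1/2}$.

For unit vectors $u,v$, the variance of $u^\top A^2v$ is at most $C\rho^4/d$. To see this, write $A=A_{-b}+\mathsf a_b/d$, where $\mathsf a_b=r_b(x_bx_b^\top-I)$. The terms that involve sample $b$ are
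\[
d^{-1}u^\top(\mathsf a_bA_{-b}+A_{-b}\mathsf a_b)v+d^{-2}u^\top\mathsf a_b^2v .
\]
They have $L^2$ norm at most $C\rho^2/d$, because $A_{-b}$ is independent of $\mathsf a_b$ and $\norm{\EE A_{-b}^2}\le C\rho^2$. The claim follows from the Efron--Stein inequality. The variances of $\hat\rho^2/\rho^2$ and $\ip{Z,A}/\rho$ are also $O(1/d)$.

All of these are Gaussian polynomials of degree at most $8$. By \eqref{eq:hyper}, each of the bounds
\begin{equation}\label{eq:entries}
|\hat\rho/\rho-1|\le\delta,\quad|\ip{Z,\hat A-\bar A}|\le C\delta,\quad|u^\top(\hat A-\bar A)v|\le C\delta,\quad|u^\top(\hat A^2-H)v|\le C\delta
\end{equation}
fails with probability at most $e^{-d^c}$. We impose them for all $u,v$ taken from an eigenbasis of $M$ and the singular vectors of the matrices $Z$. With probability at least $1-d^{-11}$ we also have $\max_b|r_b|\le C\rho\ell$ and $\norm{d^{-1}\sum_bx_bx_b^\top}\le9$. These give $\norm{\hat A}\le C\ell$.

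By \eqref{eq:integral}, $\psi(x)=\epsilon^{-1/2}-xg(x)$, where
\[
g(x)=\frac1\pi\int_0^\infty\frac{\dd s}{\sqrt s\,(\epsilon+s)(x+\epsilon+s)}.
\]
We have $g(0)\le\epsilon^{-3/2}$. By the resolvent identity, $g$ is $\epsilon^{-5/2}$-Lipschitz in Frobenius norm on positive semidefinite matrices. Now
\[
\ip{Z,U}=\epsilon^{-1/2}\ip{Z,\hat A}-\tr\bigl[g(W^\top\hat A^2W)\,W^\top\hat A^2Z^\top\hat AW\bigr],
\]
and $\ip{Z,\bar U}$ is the same expression with $\hat A^2$ replaced by $H$ and the remaining factors $\hat A$ by $\bar A$.

The singular values of $Z$ that exceed $\sqrt\delta$ sum to at most $\delta^{-1/2}$. Apply \eqref{eq:entries} to each corresponding rank-one term, and bound the rest of $Z$ in operator norm. This shows that every entry of $Y=\hat A^2Z^\top\hat A-HZ^\top\bar A$ in the eigenbasis of $M$ is at most $C\ell^3\sqrt\delta$ in absolute value. Consequently,
\[
|\tr(W^\top YW)|+\Fnorm{W^\top YW}\le C\ell^3\sqrt\delta\,\tr M,\qquad \Fnorm{W^\top(\hat A^2-H)W}\le C\delta\tr M .
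\]
Use the second bound to replace $g(W^\top\hat A^2W)$ by $g(W^\top HW)$. The latter is $g(0)I$ plus a matrix of Frobenius norm at most $7\epsilon^{-5/2}\tr M$, so the first bound applies. Altogether,
\[
|\ip{Z,U-\bar U}|\le C\ell^3\sqrt\delta\,\epsilon^{-5/2}(1+\tr M)^2\le C\ell^3d^{-1/5+1/80+1/100}\le d^{-1/6}.\qedhere
\]
\end{proof}

We need two descriptions of $\bar U$. The first isolates the part in which the preconditioner commutes with $M$. The second keeps only positivity.

\begin{lemma}\label{lem:structure}
The following hold.
\begin{enumerate}
\item[(a)] There are symmetric matrices $X_s$ with $0\preceq X_s\preceq12\rho^{-2}\Delta\chi_\epsilon\Delta$ such that
\[
\bar U=\frac2\rho\bigl(\Delta R_\epsilon^{1/2}-\cE\bigr),\qquad\cE=\frac1\pi\int_0^\infty X_s\Delta R_{\epsilon+s}\frac{\dd s}{\sqrt s}.
\]
In particular, $\norm{X_s}\le\omega$ and $\norm\cE_*\le C\rho\sqrt{\omega/\epsilon}$.
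\item[(b)] The matrix $K=W\psi(W^\top HW)W^\top$ satisfies
\[
\bar UM=\frac2\rho\Delta K,\qquad K\succeq\tfrac13MR_\epsilon^{1/2},\qquad K^2\preceq M,\qquad \bar UM\bar U^\top\preceq\frac4{\rho^2\sqrt\epsilon}\Delta K\Delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta=\epsilon+s$ and $Y_s=12\rho^{-2}\Delta\chi_\zeta\Delta$. Since $MH+\zeta=(M+\zeta)(I+12\rho^{-2}\chi_\zeta\Delta^2)$, we have
\[
\Delta(MH+\zeta)^{-1}=(I+Y_s)^{-1}\Delta R_\zeta .
\]
Take $X_s=Y_s(I+Y_s)^{-1}\preceq Y_s\preceq Y_0$ and apply \eqref{eq:integral}. For the last claim, use $\Fnorm{X_s}^2\le\omega\tr Y_0\le6\omega$.

(b) The identity follows from $\psi(MH)W=W\psi(W^\top HW)$. The lower bound on $K$ follows from $H\preceq7I$ and operator monotonicity of the square root. The bound on $K^2$ follows from $W^\top W\preceq W^\top HW$, and the last bound from $\psi^2\le\epsilon^{-1/2}\psi$.
\end{proof}

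In the next two sections, $W$ is admissible and an update is made. We work on the event of Lemma~\ref{lem:conc} for the following matrices $Z$: the matrix $(\nabla\cF)M$, where the gradient is in $M$; the matrix $\phi'(\Delta)M$; and all $uv^\top$ with $u$ in an eigenbasis of $\Delta$ and $v$ in an eigenbasis of $M$. On this event,
\begin{equation}\label{eq:etarho}
\rho\ge\bar\rho/2,\qquad \Fnorm\Delta^2\ge\rho^2/3,\qquad\eta\rho=(1+o(1))\nu,\qquad\eta\norm U=o(1).
\end{equation}
In particular, $M'\succ0$.

\section{Controlling the resolvent potentials}\label{sec:resolvent}

We prove \eqref{eq:stepF} by Taylor expansion along $W_s=(I-s\eta U)W$, $0\le s\le1$. The first derivative of $\cF$ at $s=0$ is $-2\eta\ip{(\nabla\cF)M,U}$.

\subsection{The first-order term}

We have $\nabla D_z=R_z\Delta R_z$. With $Z=(\nabla D)M$, it follows that
\[
(\nabla\cF)M=Z+\frac{\epsilon^{3/2}}\ell\chi_{1/d}-\sqrt\epsilon\,\bar\rho\,\Pi_{z_0}.
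\]
In the eigenbasis of $M$,
\[
(ZR_\epsilon^{1/2})_{ij}=\mathsf w_{ij}\Delta_{ij},\qquad
\mathsf w_{ij}=\sum_{z\in\cZ}\frac z{\mu_i+z}\cdot\frac{\mu_j}{\mu_j+z}\sqrt{\frac{z+\epsilon}{\mu_j+\epsilon}} .
\]
Every summand is at most $1$, so $0\le\mathsf w_{ij}\le C\ell$. If $\mu_j\ge\max\{\mu_i,z_0\}$, then a summand with $z\in[\mu_j,2\mu_j]$ shows that $\mathsf w_{ij}\ge1/6$.

Since $\tr\chi_{1/d}\le\cN$ and $\tr\Pi_{z_0}\le\cB$, Lemma~\ref{lem:admissible} gives $\Fnorm{(\nabla\cF)M}\le C\ell^2\rho$. Replacing $U$ by $\bar U$ therefore costs $o(\nu)$. We treat the three terms using Lemma~\ref{lem:structure}(a). Let $\Delta_0$ and $S_0$ be the compressions of $\Delta$ and $S$ to the eigenvectors of $M$ with $\mu_i<z_0$.

\subsubsection*{The divergence}
By symmetry of $\Delta$,
\[
\ip{Z,\Delta R_\epsilon^{1/2}}=\sum_{i,j}\mathsf w_{ij}\Delta_{ij}^2\ge\tfrac1{12}\bigl(\Fnorm\Delta^2-\Fnorm{\Delta_0}^2\bigr).
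\]
Since $\Fnorm{ZR_\epsilon^{1/2}}\le C\ell\rho$ and $\norm M\le C$, we have $\Fnorm{ZR_{\epsilon+s}}\le C\ell\rho\min\{(\epsilon+s)^{-1/2},s^{-1}\}$. Also $\Fnorm{X_s\Delta}\le\omega\rho$. Integrating in $s$ gives $|\ip{Z,\cE}|\le C\ell^2\omega\rho^2$. Hence
\begin{equation}\label{eq:firstD}
-2\eta\ip{Z,\bar U}\le-\frac\eta{3\rho}\bigl(\Fnorm\Delta^2-\Fnorm{\Delta_0}^2\bigr)+C\nu\ell^2\omega .
\end{equation}

\subsubsection*{The barrier}
This term supplies the block $\Delta_0$ that is missing from \eqref{eq:firstD}. The eigenvalues of $\Pi_{z_0}R_\epsilon^{1/2}$ with $\mu_i<z_0$ are at least $1/(3\sqrt\epsilon)$, and $M\Pi_{z_0}\preceq z_0$. Thus
\[
\ip{\Pi_{z_0},\Delta R_\epsilon^{1/2}}\le\epsilon^{-1/2}\bigl(dz_0-\tfrac13\tr S_0\bigr).
\]
Moreover $\Fnorm{\Delta_0}^2\le\norm\Delta\,\norm{\Delta_0}_*\le C\bar\rho(\tr S_0+dz_0)$. Combining this with the bound on $\norm\cE_*$,
\begin{equation}\label{eq:firstB}
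2\eta\sqrt\epsilon\,\bar\rho\,\ip{\Pi_{z_0},\bar U}\le-\frac{c\eta}\rho\Fnorm{\Delta_0}^2+C\nu\sqrt\omega+o(\nu).
\end{equation}

\subsubsection*{The rank}
By \eqref{eq:nuclear},
\begin{equation}\label{eq:firstN}
-2\eta\frac{\epsilon^{3/2}}\ell\ip{\chi_{1/d},\bar U}\le\frac{4\eta\epsilon^{3/2}}{\rho\ell}\bigl(\epsilon^{-1/2}\tr\Delta_-+\norm\cE_*\bigr)\le\frac{C\eta\bar\rho}\ell=o(\nu).
\end{equation}
Now add \eqref{eq:firstD}--\eqref{eq:firstN}, and use \eqref{eq:etarho} and $\sqrt\omega\le\ell\omega+1/\ell$. The first derivative of $\cF$ is at most $-c\nu+C\nu\ell^2\omega$.

\subsection{The second-order term}

The potentials involve resolvents at the tiny scale $z_0$. Because the update is multiplicative, their second derivatives see only the scale $\epsilon$.

\begin{lemma}\label{lem:second}
For $z>0$, $\zeta=z+\epsilon$ and $0\le s\le1$,
\[
\frac{\dd^2}{\dd s^2}\,zD_z\le C\eta^2\ell^2\tr\bigl((M+S)R_\zeta\bigr),\qquad
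\frac{\dd^2\cN}{\dd s^2}\le\frac{C\eta^2\ell^2}\epsilon\cN,\qquad
\frac{\dd^2\cB}{\dd s^2}\le\frac{C\eta^2\ell^2}\epsilon\cB,
\]
where the right-hand sides are evaluated at $s=0$.
\end{lemma}

\begin{proof}
Since $\eta\norm U=o(1)$, the eigenvalues of $M_s=W_sW_s^\top$ are within a factor $2$ of those of $M$. Since $\norm{W_s-W}\le\eta=o(\sqrt\epsilon)$, we also have $M+\zeta\preceq2(M_s+\zeta)$. It therefore suffices to prove the bounds with right-hand sides evaluated at $s$. We drop the index $s$.

Write $\dot W=-VW$, where $V=\eta U(I-s\eta U)^{-1}$. By \eqref{eq:Ubounds}, $\mathsf u:=\norm{V(M+\epsilon)^{1/2}}\le C\eta\ell$. Abbreviate $\chi=\chi_z$ and $\Pi=\Pi_z$, and put
\[
Y=\dot WW^\top R_z=-V\chi,\qquad\Omega=\dot W(W^\top W+z)^{-1}\dot W^\top=V\chi V^\top .
\]
Using $\ddot W=0$ and $I-W^\top R_zW=z(W^\top W+z)^{-1}$, we find $\dot\Pi=-\Pi Y-Y^\top\Pi$ and $\dot Y=\Omega\Pi-Y^2$. Hence
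\begin{align}
\frac{\dd^2}{\dd s^2}\log\det(M+z)&=2\tr(\Omega\Pi)-2\tr Y^2,\label{eq:logdet2}\\
\ddot\Pi&=2\bigl(\Pi Y^2+(Y^2)^\top\Pi+Y^\top\Pi Y-\Pi\Omega\Pi\bigr).\notag
\end{align}
The inequality $\chi(M+\zeta)\preceq M+\epsilon$ gives $\norm\Omega\le\mathsf u^2/\zeta$ and $Y^\top Y\preceq\mathsf u^2\chi R_\zeta$. We also have $\Pi\preceq\zeta R_\zeta$.

Up to a constant, $zD_z=z(\log\det(M+z)+\tr\Pi)+\tr(S\Pi)$. The second derivative of the first term is at most
\[
z\bigl(2\tr(\Omega\Pi\chi)+8\Fnorm Y^2\bigr)\le10\,\mathsf u^2\,\frac z\zeta\tr\chi\le10\,\mathsf u^2\tr(MR_\zeta).
\]
That of the second term is at most
\[
4\Fnorm{S^{1/2}\Pi}\,\norm Y\,\Fnorm{YS^{1/2}}+2\Fnorm{YS^{1/2}}^2\le6\,\mathsf u^2\tr(SR_\zeta).
\]
This proves the first bound.

For $\cN$, \eqref{eq:logdet2} with $z=1/d$ is at most $4\norm V^2\tr\chi_{1/d}$. For $\cB$, take $z=z_0$ and subtract $\frac{\dd^2}{\dd s^2}\log\det M=-2\tr V^2$. The result is
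\[
2\tr(\Omega\Pi)+2\tr(V\Pi V)+2\tr(V\chi V\Pi)\le6\norm V^2\tr\Pi_{z_0}.
\]
Both bounds now follow from $\norm V^2\le\mathsf u^2/\epsilon$.
\end{proof}

For $\zeta\ge\epsilon$, we have $\sqrt\zeta\sum_i\lambda_i/(\lambda_i+\zeta)\le C\Xi$. Indeed, the sum is at most $C\zeta^{-1/a}$ for $\zeta\le1$, and at most $C/\zeta$ for $\zeta\ge1$. Mirsky's inequality $\sum_i|\mu_i-\lambda_i|\le\norm\Delta_*$ \cite{bhatia} and $S=M-\Delta$ then give
\[
\sqrt\zeta\,\tr\bigl((M+S)R_\zeta\bigr)\le C\Xi+3\norm\Delta_*/\sqrt\epsilon .
\]
Sum over $z\in\cZ$ and apply Lemma~\ref{lem:admissible}, \eqref{eq:params} and \eqref{eq:etarho}. We obtain
\[
\frac{\dd^2\cF}{\dd s^2}\le C\eta^2\ell^3\Bigl(\Xi+\ell^{5/2}\rho\sqrt{k/\epsilon}\Bigr)+C\eta^2\ell^6k\sqrt\epsilon\le C\nu\ell^{-2},
\]
because $\eta^2\Xi\le\nu\ell^{-8}$ and $\eta\sqrt{k/\epsilon}\le\ell^{-8}$. This proves \eqref{eq:stepF}.\qed

\section{Controlling the large residuals}\label{sec:large}

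The bound $\phi''\le2$ is too crude for \eqref{eq:stepPhi}. We need a second-order term that is negligible on the small eigenvalues of $\Delta$, and $\phi$ was chosen to provide one. Put $P=p(\Delta)+p(-\Delta)\succeq0$.

\begin{lemma}\label{lem:GT}
If $E$ is symmetric and $\norm E\le\varsigma$, then
\[
\tr\phi(\Delta+E)\le\tr\phi(\Delta)+\tr\bigl(\phi'(\Delta)E\bigr)+\varsigma^{-1}\tr(PE^2).
\]
\end{lemma}

\begin{proof}
The Golden--Thompson inequality \cite{bhatia} states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$. Applying it on every exterior power and summing gives $\det(I+e^{X+Y})\le\det(I+e^Xe^Y)$. Let $F=e^X(I+e^X)^{-1}$ and suppose $\norm Y\le1$. Then
\[
\log\frac{\det(I+e^{X+Y})}{\det(I+e^X)}\le\log\det\bigl(I+F^{1/2}(e^Y-I)F^{1/2}\bigr)\le\tr\bigl(F(Y+Y^2)\bigr).
\]
Take $X=(\Delta-u)/\varsigma$ and $Y=E/\varsigma$, multiply by $\varsigma$, and integrate over $u\in[h,\infty)$. Here $\int_h^\infty F\,\dd u=p(\Delta)$. Adding the same inequality for $(-\Delta,-E)$ completes the proof.
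\end{proof}

We apply the lemma to $E=M'-M=-\eta(UM+MU^\top)+\eta^2UMU^\top$. By \eqref{eq:Ubounds} and \eqref{eq:params}, $\norm E\le C\eta\le\varsigma$ and
\[
E^2\preceq3\eta^2\bigl(UM^2U^\top+M+\eta^2UMU^\top\bigr).
\]
Therefore
\[
\Phi'-\Phi\le-2\eta\ip{\phi'(\Delta)M,U}+4\eta^2\tr(PUMU^\top)+\frac{3\eta^2}\varsigma\bigl(\tr(PUM^2U^\top)+\tr(PM)\bigr).
\]
The properties of $p$ give the following inequalities, up to additive errors $Cd^{-20}I$:
\begin{equation}\label{eq:P}
\Delta\phi'(\Delta)\succeq|\Delta|P,\qquad P\preceq2|\Delta|P/h,\qquad P\preceq2\Delta^2/h .
\end{equation}
These errors contribute less than $\nu d^{-1/6}$ below. We also note that $\nu/(\varsigma h)\le40\ell^{-3}$.

We first replace $U$ by $\bar U$. In the linear term this costs $C\nu d^{-1/6}$, by \eqref{eq:phi}. For the quadratic terms, the entries of $U-\bar U$ between the eigenbases of $\Delta$ and $M$ are at most $d^{-1/6}$ in absolute value. So, for $j=1,2$,
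\[
\tr(PUM^jU^\top)\le2\tr(P\bar UM^j\bar U^\top)+2d^{-1/3}\tr P\,\tr M^j .
\]
By \eqref{eq:P} and Lemma~\ref{lem:admissible}, the last term multiplied by $\eta^2/\varsigma$ is at most $Cd^{-1/3+1/200}\nu^2/(\varsigma h)\le\nu d^{-1/6}$.

Next put $T=\tr(|\Delta|PK)\ge0$. Since $\norm M\le C$, Lemma~\ref{lem:structure}(b) gives $K^2\preceq M\preceq CK$. The same lemma, \eqref{eq:P} and $\norm\Delta\le\rho$ then yield, up to the errors in \eqref{eq:P},
\[
\ip{\phi'(\Delta)M,\bar U}\ge\frac{2T}\rho,\qquad
\tr(P\bar UM\bar U^\top)\le\frac{4T}{\rho\sqrt\epsilon},\qquad
\tr(P\bar UM^2\bar U^\top)+\tr(PM)\le\frac{CT}h .
\]
It follows that
\[
\Phi'-\Phi\le-\frac{\eta T}\rho\Bigl(4-\frac{C\eta}{\sqrt\epsilon}-\frac{C\nu}{\varsigma h}\Bigr)+C\nu d^{-1/6}\le-\frac{\nu T}{\rho^2}+C\nu d^{-1/6}.
\]

It remains to compare $T$ with $\omega$. We have $K\succeq\frac13\sqrt\epsilon\,\chi_\epsilon$. Since $p(x)\ge x/2$ for $x\ge2h$, we also have $\Delta^2\preceq4h^2+2|\Delta|P$. Hence
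\[
\omega=\frac{12}{\rho^2}\norm{\chi_\epsilon^{1/2}\Delta^2\chi_\epsilon^{1/2}}\le\frac{48h^2}{\rho^2}+\frac{24}{\rho^2}\tr(|\Delta|P\chi_\epsilon)\le C\ell^{-4}+\frac{72\,T}{\rho^2\sqrt\epsilon}.
\]
This proves \eqref{eq:stepPhi}, and with it Proposition~\ref{prop:step}.\qed

\section{The lower bound for SGD}\label{sec:sgd}

The proof of Theorem~\ref{thm:sgd} has two parts. We first show that a bounded run cannot accumulate much more than $n/d$ units of learning rate in $n$ samples. We then show that features beyond the $k$th do not grow in that time.

Put $n=dk^a/\ell^2$ and $\mathsf n_t=\gamma_t^2\rho_t^2\tr(M_t)/B_t$. Let $\tau\le n$ be the first step $t$ at which $\tr M_t>L$, or $\mathsf n_t>d^{-1/2}$, or the next batch would exceed the budget of $n$ samples. In one-step estimates we omit $t$ and condition on the past. Since $W'=(I-\gamma A)W$, Lemma~\ref{lem:moments} gives
\begin{align}
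\EE\tr M'&\ge(1-2\rho)_+^2\tr M+d\,\mathsf n/2,\label{eq:trace}\\
\EE\,v_i^\top M'v_i&\le(1+2\gamma\lambda_i)^2\,v_i^\top Mv_i+C\mathsf n .\label{eq:growth}
\end{align}
For \eqref{eq:growth} we used $W^\top(I-2\gamma\Delta)v_i=(1+2\gamma\lambda_i-2\gamma W^\top W)W^\top v_i$ and $\gamma\norm M\le1$.

If $\mathsf n>d^{-1/2}$, then \eqref{eq:trace} and \eqref{eq:CW} show that $\tr M'>L$ with probability $1-o(1)$. It therefore suffices to consider the iterates with $t\le\tau$. For $t<\tau$ we have $\rho\le C$.

\begin{lemma}\label{lem:stability}
Let $\Lambda=\log(\rho^2\tr M)$. At every step $t<\tau$,
\[
\EE[\Lambda'-\Lambda]\ge c\bigl(\gamma+\min\{1,\gamma^2d/B\}\bigr)-C\ell B/d .
\]
\end{lemma}

\begin{proof}
The ratios $P_1=\rho'^2/\rho^2$ and $P_2=\tr M'/\tr M$ are nonnegative Gaussian polynomials of degree at most $16$. Write $\Fnorm{\Delta'}^2=\Fnorm{W'^\top W'}^2-2\tr(SM')+\Fnorm S^2$, and bound the convex function $\Fnorm\cdot^2$ below by its tangent at $W^\top W$. This gives
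\begin{align*}
P_1&\ge1-\frac{8\gamma\ip{A,\Delta M}+4\gamma^2\tr(SAMA)}{\rho^2}+\frac{4\gamma^2\tr(A^2M^2)}{\rho^2},\\
P_2&=1-\frac{2\gamma\ip{A,M}}{\tr M}+\frac{\gamma^2\tr(A^2M)}{\tr M}.
\end{align*}
In both lines, the middle term has $L^2$ norm at most $C\gamma$. This follows from Lemma~\ref{lem:moments} and \eqref{eq:hyper}, after expanding $\tr(SAMA)$ in the eigenbases of $S$ and $M$. The last terms are nonnegative, with means at least $2\gamma^2\Fnorm M^2d/B$ and $\gamma^2\rho^2d/(2B)$. Note also that $\rho+\Fnorm M\ge\Fnorm S\ge1$. We distinguish three cases, in terms of small constants $\gamma_0$ and $b_0$ chosen in this order.

Suppose that $\gamma\le\gamma_0$. Lemma~\ref{lem:log} gives $\EE[\Lambda'-\Lambda]\ge c\log(1+c\gamma^2d/B)-C\gamma$. Half of the logarithmic term is at least $c\min\{1,\gamma^2d/B\}$. If $\gamma d/B$ exceeds a large constant, then the other half exceeds $(C+1)\gamma$, because $\log(1+\gamma u)\ge\gamma\log(1+u)$. Otherwise $\gamma\le CB/d$. The claim holds in either case.

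Suppose that $\gamma>\gamma_0$ and $B\le b_0d$. If $\Fnorm M\ge1/20$, then $\EE P_1\ge cd/B$, and $\EE P_2\ge c$ by \eqref{eq:trace}. If $\Fnorm M<1/20$, then $\rho\ge1/2$ and $\EE P_2\ge cd/B$. Moreover, \eqref{eq:growth} then gives $\EE\,v_1^\top M'v_1\le1/2$, so that $\EE P_1\ge c$. In both cases, \eqref{eq:CW} yields $\EE[\Lambda'-\Lambda]\ge\log(cd/B)-C\ge1$.

Finally, suppose that $\gamma>\gamma_0$ and $B>b_0d$. Since $\rho,\rho'\ge1/d$ and $B\le d^2$, we have $P_1\ge cd^{-2}$ and $\EE P_2\ge cd^{-3}$. By \eqref{eq:CW}, $\EE[\Lambda'-\Lambda]\ge-C\ell$, which suffices.
\end{proof}

We have $\Lambda_0\ge-12\ell$ and $\Lambda\le C+3\log(1+\tr M)$. Summing \eqref{eq:growth} over $i$ and over $t<\tau$ gives $\EE\tr M_\tau\le Cnd$. So $\EE\Lambda_\tau\le C\ell$ by Jensen's inequality. Also $\mathsf n\le Cd^{-1/2}\min\{1,\gamma^2d/B\}$ before $\tau$. Summing Lemma~\ref{lem:stability} over $t<\tau$ and using $n\ge d$, we obtain
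\begin{equation}\label{eq:budget}
\EE\sum_{t<\tau}\gamma_t\le Ck^a/\ell,\qquad\EE\sum_{t<\tau}\mathsf n_t\le Cd^{-1/2}k^a .
\end{equation}

Let $m_t=k^{-1}\sum_{k<i\le2k}v_i^\top M_tv_i$. By \eqref{eq:growth}, the nonnegative process $m_t\exp(-4k^{-a}\sum_{s<t}\gamma_s)$ has conditional increments of mean at most $C\mathsf n_t$. It starts below $d^{-1/2}$. By the maximal inequality and \eqref{eq:budget}, it stays below $d^{-1/4}$ up to time $\tau$ with probability $1-o(1)$. By Markov's inequality, $\sum_{t<\tau}\gamma_t\le k^a$ with probability $1-o(1)$. On these two events, $m_t\le e^4d^{-1/4}\le\frac12(2k)^{-a}$ for all $t\le\tau$. Cauchy--Schwarz then gives
\[
\cR(W_t)\ge\sum_{k<i\le2k}(\lambda_i-v_i^\top M_tv_i)^2\ge\tfrac14k(2k)^{-2a},
\]
which proves Theorem~\ref{thm:sgd}.\qed

\section{The information-theoretic bound}\label{sec:info}

Fix a deterministic symmetric matrix $\hat S$, and let $\hat\Pi$ project onto its eigenvalues above $k^{-a}/2$. Suppose that $\Fnorm{\hat S-S}^2<k^{1-2a}/16$. Since $\lambda_i\le k^{-a}/4$ for $i>4k$, the Hoffman--Wielandt inequality \cite{bhatia} shows that $\hat\Pi$ has rank at most $5k$. For $i\le k$, we have
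\[
\norm{(\hat S-S)v_i}=\norm{(\hat S-\lambda_i)v_i}\ge\tfrac12k^{-a}\norm{(I-\hat\Pi)v_i}.
\]
Hence $V=(v_1,\dots,v_k)$ satisfies $\Fnorm{\hat\Pi V}^2\ge3k/4$.

The map $V\mapsto\Fnorm{\hat\Pi V}$ is $1$-Lipschitz, with mean at most $(5k^2/d)^{1/2}\le(k/20)^{1/2}$. A $1$-Lipschitz function of a Haar rotation exceeds its mean by $u$ with probability at most $e^{-cdu^2}$ \cite{meckes}. For each fixed $\hat S$, the event $\Fnorm{\hat S-S}^2<k^{1-2a}/16$ therefore has probability at most $e^{-cdk}$.

The inputs are independent of $S$, and each label has bounded variance and Gaussian noise of variance $d^{-2}$. So the mutual information between $S$ and $n$ samples is at most $Cn\ell$. By Fano's inequality, an estimator achieves the event above with probability at most $(Cn\ell+\log2)/(cdk)$. This is $o(1)$ for $n\le dk/\ell^2$, which proves Theorem~\ref{thm:info}.\qed

\section{Miscellaneous Estimates}\label{sec:misc}

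Let $P\ne0$ be a polynomial of degree at most $m\le16$ in independent standard Gaussian variables. By hypercontractivity \cite{janson},
\begin{equation}\label{eq:hyper}
\norm P_{L^4}\le C\norm P_{L^1},\qquad\PP\bigl(|P|\ge u\norm P_{L^2}\bigr)\le Ce^{-cu^{2/m}} .
\end{equation}
The Carbery--Wright inequality \cite{CW} states that
\begin{equation}\label{eq:CW}
\PP\bigl(|P|\le u\,\EE|P|\bigr)\le Cu^{1/m}.
\end{equation}
In particular, $\EE\log|P|\ge\log\EE|P|-C$. The constants do not depend on the number of variables.

\begin{lemma}\label{lem:moments}
For every batch size $B$ and every deterministic matrix $Z$,
\[
\EE A=2\Delta,\qquad\EE\ip{Z,A-2\Delta}^2\le\frac{C\rho^2}B\Fnorm Z^2,\qquad
\Bigl\|\frac Bd\,\EE(A-2\Delta)^2-\rho^2-8\Delta^2\Bigr\|\le\frac{C\rho^2}{\sqrt d}.
\]
\end{lemma}

\begin{proof}
By independence we may take $B=1$. Gaussian integration by parts gives $\EE[g\,(xx^\top-I)]=\EE\nabla_x^2g$. Taking $g=r$ and $g=r^2$ yields $\EE A=2\Delta$ and $\EE[r^2xx^\top]=\rho^2+8\Delta^2$. The second claim follows from H\"older's inequality and \eqref{eq:hyper}. For the third, write
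\[
(xx^\top-I)^2=d\,xx^\top+(\norm x^2-d-2)xx^\top+I .
\]
After multiplying by $r^2$ and taking expectations, the last two terms have operator norm at most $C\rho^2\sqrt d$, again by H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:log}
Let $P,X,Y$ be Gaussian polynomials of degree at most $16$, with $P\ge0$, $Y\ge0$ and $P\ge1+X+Y$. If $\norm X_{L^2}$ is below a small absolute constant, then
\[
\EE\log P\ge c\log(1+\EE Y)-C\norm X_{L^2}.
\]
\end{lemma}

\begin{proof}
On $\{|X|\le1/2\}$ we have $\log P\ge\log(1+Y)-2|X|$. By \eqref{eq:hyper} and the Paley--Zygmund inequality, the event $\{|X|\le1/2,\ Y\ge\EE Y/2\}$ has probability at least $c$. Since $\EE P\ge1/2$, \eqref{eq:CW} shows that the negative part of $\log P$ is bounded in $L^2$. By Cauchy--Schwarz and Chebyshev's inequality, the event $\{|X|>1/2\}$ contributes at least $-C\norm X_{L^2}$.
\end{proof}

\end{document}
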